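# A SHORT PROOF OF THE INNER ITERATION BOUNDS FOR INEXACT RAYLEIGH QUOTIENT ITERATION WITH A TUNED PRECONDITIONER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freitag, Spence and Vainikko bounded the number of preconditioned GMRES steps per outer step of an inexact Rayleigh quotient iteration that converges to a simple, finite, nonzero eigenvalue of $Ax=\lambda Mx$. We give a short proof of their bounds, with explicit constants, for standard and tuned preconditioners that are nonsingular in the limit. It uses Cauchy's formula and two one-line identities, and needs no diagonalisability, block diagonalisation or perturbation bound for eigenvectors or spectral projectors. Their four growth rates follow when the error in the shift is bounded below by a multiple of the eigenvalue residual. The original proof also uses this inequality, and we show by an example that it cannot be omitted. A short proof of their equivalence theorem for the simplified Jacobi-Davidson method with Galerkin inner solves is included.

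**Key words.** Inexact Rayleigh quotient iteration, GMRES, tuned preconditioner, generalised eigenproblem, Jacobi-Davidson method.

**AMS subject classifications.** 65F10, 65F15.

## 1. Introduction

Let $A,M\in\mathbb C^{n\times n}$, $n\ge 2$, with $M$ possibly singular. Inexact Rayleigh quotient iteration (RQI) improves an approximate eigenvector $x_i$ of $Ax=\lambda Mx$ by solving

$$(A-\rho_iM)y=Mx_i \tag{1.1}$$

approximately, where $\rho_i$ is a Rayleigh quotient. These systems become singular in the limit, and the question is how the cost of GMRES grows with $i$.

The main theorem of Freitag, Spence and Vainikko [7, Theorem 3.5] compares a fixed preconditioner with a *tuned* one, a rank-one modification that agrees with $A$ on $x_i$ (see also [6]). For a fixed inner tolerance, their bound on the number of GMRES steps grows like the logarithm of the inverse eigenvalue residual without tuning, and stays bounded with tuning. A tolerance proportional to the residual adds one such logarithm in each case.

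Their proof estimates a spectral projection of $Mx_i$. This takes a block diagonalisation, a Lipschitz estimate for the preconditioned matrix, an eigenvector perturbation theorem and a perturbation bound for spectral projectors. Freitag, Kürschner and Pestana [4] later gave a shorter analysis by eigenvector expansions. It assumes diagonalisability, and its theorem on tuning shows that the unwanted components of the right hand side tend to zero, with a reference to [3] for the rate. Tuned inexact RQI is also studied by Xue and Elman [11] and by Szyld and Xue [10].

Our main aim is to show that the spectral projection need not be estimated at all. As in Campbell, Ipsen, Kelley and Meyer [1], we remove the small eigenvalue $\mu$ of the system matrix $B$ with the factor $1-z/\mu$ and treat the rest of the spectrum by a contour integral. The same factor is used in [4, 7], and a recent version of the contour argument is in [2]. The simplification is to apply the factor to the right hand side $b$ first and use

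$$\|(I-\mu^{-1}B)b\|\le\|b\|+\|Bb\|/|\mu|.$$

Then only $Bb$ and $\mu$ are needed, and each satisfies an exact identity.

One point in [7] needs correction. Its proof uses a lower bound on $|\mu|$ which is presented as a consequence of perturbation theory but is really a hypothesis. We prove a bound that holds without it, deduce all four assertions of [7, Theorem 3.5] with it, and show that the first assertion can fail in its absence.

Section 2 contains the GMRES estimate, Section 3 the main theorem and Section 4 the counterexample. Section 5 treats the other principal result of [7], the equivalence with the simplified Jacobi-Davidson (JD) method. All norms are Euclidean, and all inner iterations start from zero.

## 2. Preliminaries

Let $\lambda$ be a simple finite eigenvalue with right and left eigenvectors $x_*$ and $u$. Thus $x_*$ spans the kernel of $A-\lambda M$, and we may normalise

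$$u^HA=\lambda u^HM,\qquad \|Mx_*\|=1,\qquad u^HMx_*=1.$$

Scale the iterates so that $\|Mx_i\|=1$, and put

$$b_i=Mx_i,\qquad \rho_i=b_i^HAx_i,\qquad r_i=Ax_i-\rho_ib_i.$$

As in [7], we consider a convergent outer iteration. After multiplying the $x_i$ by scalars of modulus one, we have $x_i\to x_*$, $\rho_i\to\lambda$ and $r_i\to0$. We assume $\rho_i\ne\lambda$, since otherwise (1.1) is singular. From $u^Hr_i=(\lambda-\rho_i)u^HMx_i$ we get, for large $i$,

$$0<|\rho_i-\lambda|\le2\|u\|\,\|r_i\|. \tag{2.1}$$

After $k$ steps of GMRES with matrix $B$ and right hand side $b$, the residual norm is the minimum of $\|p(B)b\|$ over the set $\Pi_k$ of polynomials of degree at most $k$ with $p(0)=1$.

Suppose that zero is an algebraically simple eigenvalue of $B$. Choose a finite union $E$ of disjoint compact convex sets, such that $0\notin E$ and the nonzero eigenvalues of $B$ lie in the interior of $E$. Choose also $\gamma>1$ and $q_k\in\Pi_k$ with

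$$\max_{z\in E}|q_k(z)|\le3\gamma^{-k},\qquad k\ge0. \tag{2.2}$$

Such a choice always exists. Let $g\in\Pi_s$ vanish at the $s$ distinct nonzero eigenvalues, let $E$ consist of small discs about them on which $|g|\le\frac12$, and take $q_k=g^{\lfloor k/s\rfloor}$ and $\gamma=2^{1/s}$.

Clustered spectra allow better rates. For a disc $|z-a|\le R<|a|$, take $q_k=(1-z/a)^k$ and $\gamma=|a|/R$. For any convex $E$, Faber polynomials give (2.2) with $\gamma=|\Psi(0)|$, where $\Psi$ maps the exterior of $E$ conformally onto the exterior of the unit disc and fixes infinity [8, proof of Lemma 1]. This last choice gives the rate in [7], but our proof works with any of them.

Let $\Gamma$ be the positively oriented boundary of $E$, and set

$$S=\operatorname{length}(\Gamma)\,\max_{z\in\Gamma}\|(zI-B)^{-1}\|. \tag{2.3}$$

**LEMMA 2.1.** *Let $B$, $E$, $\gamma$ and $S$ be as above, and let $B_i\to B$. For large $i$, the matrix $B_i$ has exactly one eigenvalue $\mu_i$ outside $E$, and $\mu_i\to0$. If $i$ is large and $\mu_i\neq0$, then for every unit vector $b$ and every $k\ge0$,*

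$$\min_{p\in\Pi_{k+1}}\|p(B_i)b\|\le S\gamma^{-k}\left(1+\frac{\|B_ib\|}{|\mu_i|}\right).$$

*Proof.* By continuity of eigenvalues, $B_i$ has one simple eigenvalue $\mu_i\to0$, and for large $i$ the others are interior to $E$. By continuity of inversion, the maximum of $\|(zI-B_i)^{-1}\|$ on the compact set $\Gamma$ is eventually at most twice the maximum in (2.3).

The vector $v=(I-\mu_i^{-1}B_i)b$ lies in the range of $B_i-\mu_iI$. This is an invariant subspace on which all eigenvalues of $B_i$ are interior to $E$. Cauchy's formula for the restriction of $B_i$ to this subspace gives

$$q_k(B_i)v=\frac1{2\pi\mathrm i}\int_\Gamma q_k(z)(zI-B_i)^{-1}v\,dz.$$

Hence $\|q_k(B_i)v\|\le(3/\pi)S\gamma^{-k}\|v\|$. Now take $p(z)=q_k(z)(1-z/\mu_i)$ and use $\|v\|\le1+\|B_ib\|/|\mu_i|$. $\square$

## 3. Inner iterations for the standard and the tuned preconditioner

### 3.1. The preconditioners and their limits

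Let $P$ be a fixed preconditioner. The tuned preconditioner of [7] and its limit, the ideal preconditioner, are

$$\mathbb P_i=P+(A-P)\frac{x_ix_i^H}{x_i^Hx_i},\qquad \mathbb P=P+(A-P)\frac{x_*x_*^H}{x_*^Hx_*}.$$

We use only that $\mathbb P_ix_i=Ax_i$ and $\mathbb P_i\to\mathbb P$.

Write $(Q_i,Q)=(\mathbb P_i,\mathbb P)$ in the *tuned case* and $(Q_i,Q)=(P,P)$ in the *standard case*. For nonsingular $Q$ and large $i$, the right preconditioned matrices are defined and converge:

$$B_i=(A-\rho_iM)Q_i^{-1}\ \longrightarrow\ B=(A-\lambda M)Q^{-1}.$$

The kernel of $B$ is spanned by $Qx_*$, and its range is $u^\perp$. So zero is an algebraically simple eigenvalue of $B$ exactly when

$$\omega:=u^HQx_*\ne0.$$

In the tuned case $\omega=u^HAx_*=\lambda$.

### 3.2. The main theorem

Let $k_i$ be the first step at which GMRES, applied to $B_i\tilde y=b_i$, has residual norm at most $\tau_i>0$. Write $\log^+t=\max(0,\log t)$.

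**THEOREM 3.1.** *In the setting of Section 2, suppose that $Q$ is nonsingular and that zero is an algebraically simple eigenvalue of $B$ (in the tuned case this means $\lambda\ne0$). Let $\gamma$ and $S$ be as in (2.2) and (2.3). Then, for all large $i$,*

$$k_i\le K_i:=1+\left\lceil\frac{\log^+(SF_i/\tau_i)}{\log\gamma}\right\rceil, \tag{3.1}$$

*where*

$$F_i=1+\frac{2\|I-B\|\,\|r_i\|}{|\rho_i-\lambda|}\quad\text{(tuned case)},\qquad F_i=1+\frac{2|\omega|\,\|B\|}{|\rho_i-\lambda|}\quad\text{(standard case)}.$$

*Suppose in addition that $\tau_i=\delta\|r_i\|^\zeta$ with $0<\delta<1$, and that for some $c>0$ and all large $i$,*

$$|\rho_i-\lambda|\ge c\|r_i\|. \tag{3.2}$$

*Then, with $\ell_i=\log(\|r_i\|^{-1})/\log\gamma$,*

- *(1a) $K_i=O(1)$ in the tuned case with $\zeta=0$;*
- *(1b) $K_i=\ell_i+O(1)$ in the tuned case with $\zeta=1$;*
- *(2a) $K_i=\ell_i+O(1)$ in the standard case with $\zeta=0$;*
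- *(2b) $K_i=2\ell_i+O(1)$ in the standard case with $\zeta=1$.*

*Proof.* Let $\mu_i\to0$ be as in Lemma 2.1, and choose unit vectors $y_i$ with $(A-\rho_iM)y_i=\mu_iQ_iy_i$. Then $(A-\lambda M)y_i\to0$, so we may rescale the $y_i$ to converge to $x_*$. Multiplication by $u^H$ gives $(\lambda-\rho_i)u^HMy_i=\mu_iu^HQ_iy_i$, whence

$$\frac{\mu_i}{\lambda-\rho_i}\longrightarrow\frac1\omega. \tag{3.3}$$

In particular, $\mu_i\ne0$ for large $i$.

In the standard case, (3.3) and $\|B_ib_i\|\le\|B_i\|\to\|B\|$ give $1+\|B_ib_i\|/|\mu_i|\le F_i$ for large $i$.

In the tuned case, $\rho_ib_i=\mathbb P_ix_i-r_i$ and $B_i\mathbb P_ix_i=r_i$, so

$$\rho_iB_ib_i=(I-B_i)r_i. \tag{3.4}$$

Since $\omega=\lambda$, (3.3) shows that $|\rho_i\mu_i|/|\rho_i-\lambda|\to1$. Thus again $1+\|B_ib_i\|/|\mu_i|\le F_i$ for large $i$.

By Lemma 2.1, the residual norm after $k+1$ steps is at most $SF_i\gamma^{-k}$, which proves (3.1). Finally, by (2.1) and (3.2), $F_i$ lies between two positive constants in the tuned case, and so does $F_i\|r_i\|$ in the standard case. Substitution in (3.1) gives (1a)–(2b). $\square$

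Identity (3.4) is a rearrangement of [7, (3.19)]. There it is the input to an eigenvector perturbation argument, whereas here it enters the GMRES bound directly.

**REMARK 3.2** (Comparison of hypotheses). Assertions (1a)–(2b) are those of [7, Theorem 3.5], which likewise concern an upper bound on the number of steps. Invertibility of the preconditioners and simplicity of the small eigenvalue are required there too, and $|\rho_i|$ is assumed to be bounded away from zero.

Condition (3.2) is not in the statement of that theorem, but it is used in the proof. The first inequality after [7, (3.15)] reads $c_0\|p^{(i)}\|\le|\mu_i|$, where the eigenvector error $\|p^{(i)}\|$ is comparable to $\|r_i\|$. By (3.3), that inequality is equivalent to (3.2).

**REMARK 3.3** (A defective limit). In the standard case the simplicity assumption can be removed. Let zero have algebraic multiplicity $m<n$ for $B$, and let $\mu_{i,1},\dots,\mu_{i,m}$ be the eigenvalues of $B_i$ that tend to zero. Their product has exact order $|\rho_i-\lambda|$, because $\det B_i=\det(A-\rho_iM)/\det P$ and $\lambda$ is a simple root of $\det(A-zM)$. Hence

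$$v=\prod_{j=1}^m(I-\mu_{i,j}^{-1}B_i)\,b_i$$

has norm $O(|\rho_i-\lambda|^{-1})$. By the Cayley-Hamilton theorem, $v$ lies in the invariant subspace of the remaining eigenvalues. The proof of Lemma 2.1 then gives (3.1), with the leading $1$ replaced by $m$ and with another constant in $F_i$. If $m=n$, then $k_i\le m$ holds trivially.

## 4. An example

GMRES solves a nonsingular system in at most $n$ steps. The content of (1a) is therefore that $k_i$ is bounded in terms of $S$, $\gamma$, $\|I-B\|$, $c$ and $\delta$, without reference to $n$. This section, which is not needed for Theorem 3.1, shows that no such bound survives without (3.2).

Take $M=I$ and $P=A=\operatorname{diag}(1,a_2,\dots,a_n)$ with distinct $a_j\in[2,3]$, and let $\lambda=1$. Then $\mathbb P_i=\mathbb P=A$, and $B=I-A^{-1}$ has its nonzero eigenvalues in $[\frac12,\frac23]$. The disc $E=\{|z-1|\le\frac34\}$ gives $\gamma=\frac43$ and $S=6\pi$, and $\|I-B\|=1$, for every $n$.

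**PROPOSITION 4.1.** *For this problem and any fixed tolerance $\delta\in(0,1)$, there is a starting vector for which tuned inexact RQI converges to the eigenvector $e_1$, with $\rho_i\ne1$ and $k_i=n$ for every $i$.*

*Proof.* Let the current iterate be a multiple of $(1,t_2,\dots,t_n)^T$ with all $t_j\ne0$. Put $t=(t_2,\dots,t_n)^T$ and $\sigma=\|t\|^2/\min_j|t_j|$, so that $\sigma\ge\|t\|$. The Rayleigh quotient is $\rho=1+h$, where

$$0<h=\frac{\sum_j(a_j-1)|t_j|^2}{1+\|t\|^2}\le2\|t\|^2.$$

The preconditioned matrix is diagonal, with entries $-h$ and $\nu_j=1-\rho/a_j$.

Suppose that GMRES stops in fewer than $n$ steps. Its residual polynomial $p\in\Pi_{n-1}$ then satisfies

$$|p(-h)|\le\delta\sqrt{1+\|t\|^2},\qquad |p(\nu_j)|\le\frac{\sqrt{1+\|t\|^2}}{|t_j|}. \tag{4.1}$$

As $t\to0$, the $n$ nodes $0,\nu_2,\dots,\nu_n$ have distinct limits. By Lagrange interpolation, the coefficients of $p$ are $O(1/\min_j|t_j|)$, with a constant depending only on $A$. Hence $p(-h)=1+O(\sigma)$. This contradicts (4.1) whenever $\sigma\le\sigma_0$, for a suitable $\sigma_0=\sigma_0(A,\delta)\in(0,\frac16]$.

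So for $\sigma\le\sigma_0$, GMRES takes $n$ steps and solves the system exactly. The next iterate has $t_j'=-ht_j/(a_j-\rho)$. As $h\le\frac1{18}$, we have $h/2\le|t_j'/t_j|\le2h$, and therefore $\sigma'\le8h\sigma\le\sigma/2$. Start with all $t_j$ equal, nonzero and small enough that $\sigma\le\sigma_0$. The claim follows by induction. $\square$

Along this run, the component of $b_i$ orthogonal to $e_1$ has norm asymptotic to $\|t\|$, while $|\mu_i|\le2\|t\|^2$. The bound [7, (3.24)] contains the logarithm of the ratio of these two quantities, and so tends to infinity. Thus assertion (1a) of [7], which is a statement about that bound, can fail without (3.2) even for fixed $n$. The underlying effect, the initial stagnation of the inner solver in Hermitian RQI, was analysed by Xue and Elman [11].

## 5. Equivalence with the simplified JD method

We finally prove [7, Theorem 5.2], whose proof is given there by reference to [5]. Results of this type go back to Simoncini and Eldén [9]. The tuned version and the splitting of the Krylov space used below are due to Freitag and Spence [5]; see also [10]. We only shorten the presentation.

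Fix one outer step and drop its index. Put $b=Mx$, $T=A-\rho M$, $r=Tx$ and $\Pi=I-bb^H$, so that $r\perp b$. Let $P$ be nonsingular, and let $d$ satisfy $d^Hx=1$ and $d^HP^{-1}b\neq0$. Here the tuned preconditioner is $Q=P+(M-P)xd^H$, for which $Qx=Mx$. The Sherman-Morrison formula gives

$$Q^{-1}=R+xf^H,\qquad\text{where}\quad f^H=\frac{d^HP^{-1}}{d^HP^{-1}b},\quad R=P^{-1}(I-bf^H). \tag{5.1}$$

We have $d^HR=0$, and $\Pi PRt=t$ for $t\perp b$. So on $b^\perp$ the matrix $R$ inverts the restricted preconditioner $\Pi P:d^\perp\to b^\perp$. The preconditioned JD correction equation is therefore $Jt=-r$ with $J=\Pi TR$, and the correction is $s=Rt$.

Write $\mathcal K_k(J,r)=\operatorname{span}\{r,Jr,\dots,J^{k-1}r\}$. A Galerkin solution in a subspace is a vector of that subspace whose residual is orthogonal to it.

**THEOREM 5.1.** *Let $k\ge1$, and suppose that $Jt=-r$ has a unique Galerkin solution $t_k$ in $\mathcal K_k(J,r)$. If $z$ is a Galerkin solution of $TQ^{-1}z=b$ in $\mathcal K_{k+1}(TQ^{-1},b)$, then the RQI vector $y=Q^{-1}z$ and the JD correction $s=Rt_k$ satisfy*

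$$y=\alpha(x+s),\qquad\alpha=f^Hz.$$

*Proof.* By (5.1), $G:=TQ^{-1}=TR+rf^H$. Since $Rb=0$ and $f^Hb=1$, we have $Gb=r$. Moreover, the range of $G-J$ lies in $\operatorname{span}\{b,r\}$. Induction on $k$ now gives

$$\mathcal K_{k+1}(G,b)=\operatorname{span}\{b\}\oplus\mathcal L,\qquad\mathcal L=\mathcal K_k(J,r)\subset b^\perp.$$

Write $z=\beta b+t$ with $t\in\mathcal L$. Then $y=\alpha x+Rt$, and the residual $b-\alpha r-TRt$ is orthogonal to $\mathcal L$. As $\mathcal L\subset b^\perp$, this says $\alpha r+Jt\perp\mathcal L$. Hence $J(t-\alpha t_k)\perp\mathcal L$, and uniqueness gives $t=\alpha t_k$. $\square$

## 6. Conclusions

The inner iteration bounds depend on the outer step only through the tolerance and the quotient $\|B_ib_i\|/|\mu_i|$. Under the assumptions of Theorem 3.1, the denominator has the order of the error in the shift, and tuning reduces the numerator from $O(1)$ to $O(\|r_i\|)$. This accounts for the logarithm saved by tuning. With a fixed tolerance, the tuned bound stays bounded when (3.2) holds. When (3.2) fails, GMRES may need all $n$ steps at every outer iteration.
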